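# A short proof of the validity of price-based cuts for the single-zone day-ahead electricity market clearing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the price-based cuts of Ceyhan, Köksalan and Lokman for a single-zone day-ahead electricity market with hourly and block bids. Their main theorem states that the cut generated by a paradoxically accepted bid is valid, and dominates the no-good cut, if the clearing prices of the periods of that bid are unique. We prove the theorem by evaluating two dual objective functions at two prices. The proof needs neither a degeneracy analysis nor a characterization of unique prices. It also allows alternative prices, provided that a supply bid is tested at the highest ones and a demand bid at the lowest ones. We adapt the argument to related market designs, and show by example that the cuts can fail under flow-based network constraints and for parents of linked bids.

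*Keywords:* OR in energy, Day-ahead electricity market, Valid inequalities, Comparative statics

## 1. Introduction

In this study, we give a short proof of the main theorem of Ceyhan et al. (2022) on clearing European day-ahead electricity markets (DAMs). These markets admit block bids, which cannot be split. A surplus maximizing allocation may therefore accept a block bid that loses money at the market clearing prices (MCPs). The prevailing European rule forbids such paradoxically accepted bids (PABs).

Benders decomposition enforces this rule by cutting off the offending block bid decisions as they appear. Martin et al. (2014) use no-good cuts, each of which removes a single decision vector. Madani & Van Vyve (2015) derive stronger cuts that hold in a subtree of the branch-and-bound tree, and Madani & Van Vyve (2018) give a condition under which such cuts hold globally. Ceyhan et al. (2022) introduce *price-based* cuts, which involve only the bids that can move the prices in favor of a given PAB. Their Propositions 2 and 3 show that these cuts are valid and dominate the no-good cuts when the MCPs over the periods of the PAB are unique.

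To our knowledge, theirs is the only existing proof of this result. It first characterizes unique MCPs by the existence of a partially accepted hourly bid, through a discussion of degenerate optimal solutions. It then locates a period whose price must move, follows the response of the hourly bids to that move, and converts the response into a change in the accepted block quantity.

In this paper, we keep their idea of locating such a period and replace the other steps by the single line (7) below. The observation is that the hourly bids contribute the same function of the price to the dual objective whatever the block bid decisions are. This function cancels when two optimality conditions are compared, so we need to know nothing about it. The device is classical in comparative statics (Samuelson, 1947; see also Border, 2000), and its multidimensional form is due to Topkis (1978). Our contribution is its application to these cuts.

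We describe the market in the next section and the pricing constraints in Section 3. Section 4.1 contains the proof. Sections 4.2, 4.3 and 5 discuss other market designs and are not needed for the main result. Section 6 concludes.

## 2. Surplus maximization problem

In this section, we recall the single-zone model and its prices, mostly in the notation of Ceyhan et al. (2022).

### 2.1. Problem formulation

Sets and parameters:

- $T$, $H$, $B$: the finite sets of periods, hourly bids and block bids
- $p_k$, $q_{k,t}$: the price of bid $k$ and its quantity in period $t$, where all quantities of a supply (demand) bid are non-positive (non-negative)
- $H_t$: the hourly bids of period $t$, whose quantities in all other periods are zero
- $T_b$: the non-empty set of periods covered by block bid $b$, outside which its quantities are zero

Decision variables:

- $x_h\in[0,1]$: the acceptance ratio of hourly bid $h$
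- $y_b\in\{0,1\}$: the acceptance indicator of block bid $b$

Let $Q_t(\boldsymbol y)=\sum_{b\in B}q_{b,t}y_b$ be the net block demand in period $t$. Over the variables above, the problem is

$$
\begin{aligned}
\textbf{(SMILP)}:\quad \text{Max}\quad & S_L(\boldsymbol x,\boldsymbol y)=\sum_{t\in T}\Big\{\sum_{h\in H_t}p_hq_{h,t}x_h+\sum_{b\in B}p_bq_{b,t}y_b\Big\}\\
\text{s.to.}\quad & \sum_{h\in H_t}q_{h,t}x_h=-Q_t(\boldsymbol y)\qquad \forall t\in T.
\end{aligned}
$$

### 2.2. Market clearing prices

For fixed $\boldsymbol y$, **(SMILP)** splits into one linear program per period. The MCPs for $\boldsymbol y$ are, by definition, the optimal dual values $\pi_t$ of the balance constraints. The dual of period $t$ minimizes $\sum_{h\in H_t}s_h-Q_t(\boldsymbol y)\pi_t$ subject to $s_h\ge 0$ and $s_h\ge(p_h-\pi_t)q_{h,t}$. We eliminate the variables $s_h$ by setting $f_t(r)=\sum_{h\in H_t}\max\{0,(p_h-r)q_{h,t}\}$. The definition then reads

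$$
\pi_t\text{ is an MCP for }\boldsymbol y\iff \pi_t\text{ minimizes } f_t(r)-Q_t(\boldsymbol y)\,r\text{ over } r\in\mathbb R. \tag{1}
$$

We write $v_k(\boldsymbol\pi)=\sum_{t\in T}(p_k-\pi_t)q_{k,t}$ for the surplus of bid $k$ when it is fully accepted at prices $\boldsymbol\pi$.

**Definition 1.** *At $(\boldsymbol y,\boldsymbol\pi)$, block bid $b$ is a PAB if $y_b=1$ and $v_b(\boldsymbol\pi)<0$. It is a paradoxically rejected bid (PRB) if $y_b=0$ and $v_b(\boldsymbol\pi)>0$.*

## 3. Surplus maximization problem under pricing constraints

The primal-dual formulation of Madani & Van Vyve (2014) extends **(SMILP)** with free variables $\pi_t$, non-negative variables $s_h,s_b,l_b,m_b$, and the following constraints, where the $M_b$ are large constants:

$$
s_h\ge v_h(\boldsymbol\pi)\quad\forall h\in H,\qquad s_b-l_b+m_b\ge v_b(\boldsymbol\pi)\quad\forall b\in B, \tag{2}
$$

$$
l_b\le M_by_b,\qquad m_b\le M_b(1-y_b)\qquad\forall b\in B, \tag{3}
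$$

$$
S_L(\boldsymbol x,\boldsymbol y)\ge\sum_{h\in H}s_h+\sum_{b\in B}(s_b-l_b). \tag{4}
$$

Requiring $\boldsymbol l=\boldsymbol 0$ gives **(SMILP-NoPAB)**, and requiring $\boldsymbol m=\boldsymbol 0$ instead gives **(SMILP-NoPRB)**. The next lemma says that these models mean what their names suggest. It is known, and the original proof also relies on it. We verify it to keep the paper self-contained.

**Lemma 1.** *At a feasible solution of **(SMILP-NoPAB)** (of **(SMILP-NoPRB)**), every $\pi_t$ is an MCP for $\boldsymbol y$ and there is no PAB (no PRB).*

*Proof.* By (2) and (3),

$$
x_hv_h(\boldsymbol\pi)\le\max\{0,v_h(\boldsymbol\pi)\}\le s_h,\qquad y_bv_b(\boldsymbol\pi)\le s_b-l_b .
$$

By the balance constraints, the leftmost terms sum to $S_L(\boldsymbol x,\boldsymbol y)$ over all bids, so (4) forces equality throughout. Thus an accepted block bid has $v_b(\boldsymbol\pi)\ge -l_b$. A rejected one has $s_b=l_b=0$, and so $v_b(\boldsymbol\pi)\le m_b$. This gives the claim on PABs and PRBs. Moreover, for every $r$,

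$$
f_t(r)-Q_t(\boldsymbol y)r\ \ge\sum_{h\in H_t}(p_h-r)q_{h,t}x_h-Q_t(\boldsymbol y)r=\sum_{h\in H_t}p_hq_{h,t}x_h,
$$

with equality at $r=\pi_t$. Hence $\pi_t$ is an MCP by (1). ∎

## 4. Price-based cuts

Let $\bar{\boldsymbol y}$ be the block bid decisions of a feasible solution of **(SMILP)**, and let $\boldsymbol\pi^*$ be a vector of MCPs for $\bar{\boldsymbol y}$. For $K\subseteq B$, the following inequality requires some decision in $K$ to change:

$$
\sum_{b\in K:\,\bar y_b=1}(1-y_b)+\sum_{b\in K:\,\bar y_b=0}y_b\ \ge 1. \tag{5}
$$

The no-good cut is the case $K=B$. Given $\hat b\in B$, we divide the block bids that share a period with $\hat b$, including $\hat b$ itself, into two sets:

- $K^+$: the supply bids accepted and the demand bids rejected at $\bar{\boldsymbol y}$
- $K^-$: the supply bids rejected and the demand bids accepted at $\bar{\boldsymbol y}$

### 4.1. The (SMILP-NoPAB) case

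The price-based cut of a supply (demand) PAB $\hat b$ is (5) with $K=K^+$ ($K=K^-$). In both cases, $\hat b\in K$. Inequalities (9) and (10) of Ceyhan et al. (2022) list the term $1-y_{\hat b}$ once more, outside the sums. Repeating a term does not change the binary solutions, so their cuts and (5) remove exactly the same decision vectors.

**Proposition 1.** *Let $\hat b$ be a supply (demand) PAB at $(\bar{\boldsymbol y},\boldsymbol\pi^*)$. Suppose that, for each $t\in T_{\hat b}$, $\pi_t^*$ is the unique MCP for $\bar{\boldsymbol y}$ or, more generally, the highest (lowest) one. Then the price-based cut of $\hat b$ is valid for **(SMILP-NoPAB)**. It implies the no-good cut, and is strictly stronger unless $K=B$, when the two coincide.*

*Proof. Part 1 (validity).* Let $\hat b$ be a supply bid, and suppose that a feasible solution with decisions $\boldsymbol y$ and prices $\boldsymbol\pi$ violates the cut. Then $\boldsymbol y$ agrees with $\bar{\boldsymbol y}$ on $K^+$. In particular, $\hat b$ is still accepted, so $v_{\hat b}(\boldsymbol\pi)\ge0>v_{\hat b}(\boldsymbol\pi^*)$ by Lemma 1, and the price has risen in some period $t\in T_{\hat b}$. Among the block bids covering $t$, no supply bid has been dropped and no demand bid has been added. Thus

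$$
\pi_t>\pi_t^*\qquad\text{and}\qquad Q_t(\boldsymbol y)\le Q_t(\bar{\boldsymbol y}). \tag{6}
$$

For $\bar{\boldsymbol y}$, the price $\pi_t^*$ is an MCP and $\pi_t$ is not, by hypothesis. For $\boldsymbol y$, the price $\pi_t$ is an MCP, by Lemma 1. By (1), these two facts give, respectively, the two inequalities

$$
Q_t(\bar{\boldsymbol y})\,(\pi_t-\pi_t^*)\ <\ f_t(\pi_t)-f_t(\pi_t^*)\ \le\ Q_t(\boldsymbol y)\,(\pi_t-\pi_t^*). \tag{7}
$$

This contradicts (6). For a demand bid, both inequalities in (6) are reversed, and they again contradict (7).

*Part 2 (strength).* The no-good cut is obtained by adding non-negative terms to the left-hand side of (5), so it follows from (5). It removes one binary vector, whereas (5) removes $2^{|B|-|K|}$. ∎

### 4.2. The (SMILP-NoPRB) case

The same line proves the cuts that Ceyhan et al. (2022) propose for PRBs.

**Proposition 2.** *Let $\hat b$ be a demand (supply) PRB at $(\bar{\boldsymbol y},\boldsymbol\pi^*)$, and let $\pi_t^*$ be the highest (lowest) MCP for $\bar{\boldsymbol y}$ in each $t\in T_{\hat b}$. Then (5) with $K=K^+$ ($K=K^-$) is valid for **(SMILP-NoPRB)**.*

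*Proof.* A feasible solution that violates the cut agrees with $\bar{\boldsymbol y}$ on $K$. It still rejects $\hat b$, so $v_{\hat b}(\boldsymbol\pi)\le0<v_{\hat b}(\boldsymbol\pi^*)$. Hence some $t\in T_{\hat b}$ satisfies (6) if $\hat b$ is a demand bid, and (6) with both inequalities reversed if it is a supply bid. In either case, (7) holds as before and gives a contradiction. ∎

### 4.3. Network-constrained markets

We now place each bid at a node $n$, which has its own price and its own balance constraint, with net export $\delta_n$, in each period. A solution is feasible if its prices are dual optimal for its block bid decisions and it has no PAB. The sets $K^+$ and $K^-$ range over all nodes. Ceyhan et al. (2022, Section 5.2) state that the cuts remain valid under unique MCPs. Whether they do depends on the network model.

In the available transmission capacity (ATC) model, each arc $(i,j)$ carries a flow between $0$ and $C_{ij,t}$. Let $\boldsymbol Q_t(\boldsymbol y)$ be the vector of nodal net block demands, and let $f_{n,t}$ be the function $f_t$ of node $n$. Dualizing the balance constraints shows that the MCP vectors of period $t$ are the minimizers of $F_t(\boldsymbol r)-\boldsymbol Q_t(\boldsymbol y)^\top\boldsymbol r$, where

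$$
F_t(\boldsymbol r)=\sum_n f_{n,t}(r_n)+\sum_{(i,j)}C_{ij,t}\big(\max\{r_i,r_j\}-r_i\big).
$$

Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum. Then $F_t$ is submodular, that is, $F_t(\boldsymbol r\vee\boldsymbol r')+F_t(\boldsymbol r\wedge\boldsymbol r')\le F_t(\boldsymbol r)+F_t(\boldsymbol r')$. Indeed, terms in one variable satisfy this with equality. If $\max\{r_i,r_j\}$ takes the values $\alpha$ and $\beta$ at $\boldsymbol r$ and $\boldsymbol r'$, it equals $\max\{\alpha,\beta\}$ at $\boldsymbol r\vee\boldsymbol r'$ and is at most $\min\{\alpha,\beta\}$ at $\boldsymbol r\wedge\boldsymbol r'$. We can therefore use the argument of Topkis (1978).

**Proposition 3.** *In the ATC model, the price-based cut of a PAB $\hat b$ at $(\bar{\boldsymbol y},\boldsymbol\pi^*)$ is valid if the nodal MCP vector $\boldsymbol\pi_t^*$ for $\bar{\boldsymbol y}$ is unique in each $t\in T_{\hat b}$.*

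*Proof.* Let $\hat b$ be a supply (demand) bid, and suppose that a feasible solution violates the cut. As in Proposition 1, the price at the node of $\hat b$ has risen (fallen) in some $t\in T_{\hat b}$, while no entry of $\boldsymbol Q_t$ has risen (fallen). Let $\boldsymbol d$ be $\boldsymbol\pi_t-\boldsymbol\pi_t^*$ with its negative (positive) entries set to zero. Then $\boldsymbol d\ne\boldsymbol 0$ and $\boldsymbol Q_t(\boldsymbol y)^\top\boldsymbol d\le\boldsymbol Q_t(\bar{\boldsymbol y})^\top\boldsymbol d$.

The vectors $\boldsymbol\pi_t^*+\boldsymbol d$ and $\boldsymbol\pi_t-\boldsymbol d$ are $\boldsymbol\pi_t\vee\boldsymbol\pi_t^*$ and $\boldsymbol\pi_t\wedge\boldsymbol\pi_t^*$ in some order. The uniqueness of $\boldsymbol\pi_t^*$, submodularity, and the optimality of $\boldsymbol\pi_t$ give, in turn,

$$
\boldsymbol Q_t(\bar{\boldsymbol y})^\top\boldsymbol d<F_t(\boldsymbol\pi_t^*+\boldsymbol d)-F_t(\boldsymbol\pi_t^*)\le F_t(\boldsymbol\pi_t)-F_t(\boldsymbol\pi_t-\boldsymbol d)\le\boldsymbol Q_t(\boldsymbol y)^\top\boldsymbol d,
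$$

which is a contradiction. ∎

Under flow-based constraints, additional supply at one node can raise the price at another, and the cut can fail. In the examples, we write bids as price-quantity pairs.

**Example 1.** Consider one period and three nodes with $\delta_1+\delta_2+\delta_3=0$ and $\delta_1-\delta_3\le1$. The bids are as follows.

| Node | Hourly bids | Block bids |
|---|---|---|
| 1 | $(100,1)$, $(15,-2)$ | $c=(0,-1)$ |
| 2 | $(20,-2)$ | none |
| 3 | $(100,2)$ | $\hat b=(28,-1)$ |

Dual feasible prices have the form $(\lambda-\mu,\lambda,\lambda+\mu)$, where $\mu\ge0$ is the multiplier of the capacity constraint. Let $\bar{\boldsymbol y}$ accept only $\hat b$. Accepting both demand bids fully and half of each hourly supply bid gives $\boldsymbol\delta=(0,1,-1)$. This allocation and the prices $(15,20,25)$ satisfy complementary slackness. The prices are unique because the two partially accepted bids determine $\lambda$ and $\mu$. Hence $\hat b$ is a PAB, and its cut is $y_{\hat b}\le0$.

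Now accept $c$ as well, in place of the hourly supply at node 1. The net exports are unchanged, the prices $(10,20,30)$ satisfy complementary slackness, and both block bids earn a positive surplus. The cut removes this feasible solution.

## 5. More sophisticated bid types

We return to a single zone. The proof of Proposition 1 uses only two properties of a feasible solution: its prices satisfy (1), for some functions $f_t$ that do not depend on $\boldsymbol y$, and $\hat b$ makes no loss if it is accepted. The cut is therefore valid, under the same hypothesis on $\boldsymbol\pi^*$, for any market rules with these two properties.

For instance, a piece-wise linear hourly bid contributes a concave quadratic term $u_h(x_h)$ to the surplus. The Lagrangian dual of period $t$ again has the form (1), with

$$
f_t(r)=\sum_{h\in H_t}\ \max_{0\le x\le1}\{u_h(x)-rq_{h,t}x\}.
$$

Constraints on $\boldsymbol y$ alone, such as those of exclusive groups and flexible bids, leave (1) unchanged.

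The second property fails when a linked child bid is allowed to cover the loss of its parent. The extension to linked bids stated in Section 6 of Ceyhan et al. (2022) therefore needs a restriction.

**Example 2.** Period 1 has an hourly bid $(10,2)$ and a parent block bid $\hat b=(20,-1)$. Period 2 has an hourly bid $(30,2)$ and a child $(0,-1)$ of $\hat b$. If only the parent is accepted, the unique MCP of period 1 is $10$, the parent loses $10$, and its cut is $y_{\hat b}\le0$. If both are accepted, the MCPs are $(10,30)$, and the child's surplus of $30$ covers the parent's loss. The cut removes this feasible solution.

## 6. Conclusions

In this paper, we proved the main theorem of Ceyhan et al. (2022) by comparing two dual optimality conditions in a single period. In a single-zone market with hourly and block bids, the proof also shows that unique prices are not needed. It suffices that the PAB loses money at the MCPs most favorable to it. The two examples concern extensions of the model and do not affect the theorem. Finding valid counterparts of the cuts for flow-based networks, and measuring their computational value, is a natural direction for future research.
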